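# Online calibrated forecasts: A short proof for the tracking forecast

Claude

*Autonomous unpublished manuscript*

**Abstract** Mannor, Shamma, and Arslan (2007) proved that a weighted average of past outcomes, called the tracking forecast, is weakly calibrated over three classes of sequences: bounded rate, relatively bounded rate, and binary. Their proof rests on two convergence theorems for stochastic approximation. We derive all three statements from one scalar telescoping identity. The binary case is an instance of the identity. The other two cases follow together from its linear case, a fixed point, and the law of large numbers. The proof uses no differential equations and solves no error recursion. It also removes the requirement that the step size exponent exceed $1/2$.

**Keywords** Forecasting · Calibration · Tracking forecast · Online gradient descent · Learning in games

## 1 Introduction

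Suppose a railway announces every evening the probability that the morning train will be late. No single morning can refute the announcement, but a long record can. Among the days on which the announced probability was near 20%, about one in five should have seen a delay. Forecasts that pass all such checks are called calibrated (Foster & Vohra, 1998). If the days are weighted by a Lipschitz function of the forecast, one obtains weak calibration (Kakade & Foster, 2004). Both notions matter in repeated games, where a player responds to a forecast of the opponent's next move.

The classical schemes that are calibrated for all sequences keep statistics on a fine grid of forecasts. Mannor, Shamma, and Arslan (2007), henceforth MSA, showed that a single weighted average suffices for several classes of sequences. Their main result (MSA, Theorem 3.1) covers outcomes driven by a slowly moving hidden state, at two different speeds, and arbitrary binary outcomes. For the first class, they verify the hypotheses of the two time scale theorem of Borkar (1997) through a stability analysis of two differential equations. For the second, they repeat this for an auxiliary error and return to the true error by Kronecker's lemma. For the third, they verify the Kushner–Clark condition and apply another convergence theorem. We are not aware of a later proof of this result.

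There are now direct analyses of iterates that follow a moving equilibrium, for example Doan (2020), Cutler, Drusvyatskiy, and Harchaoui (2021), and Vidyasagar (2026). They control the error at each stage, and they do not concern arbitrary binary sequences. Calibration only asks for a time average to vanish. We show that the relevant average telescopes, and that it does so for the same reason in all three classes.

The ingredients have precedents. MSA already use an antiderivative of the test function for binary sequences, and a Lipschitz fixed point for the other classes. We keep both. The tracking forecast is online gradient descent on the squared loss, and our lemma combines two known telescoping arguments for that method: a quadratic potential with a moving center (Zinkevich, 2003), and a general fixed potential (Ahunbay, 2024; Soleymani, Farina, & Jaillet, 2026). Farina and Perdomo (2026) use regret bounds and a martingale argument to obtain stability when predictions influence outcomes. The contribution here is the reduction of the whole MSA theorem to one identity.

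### 1.1 Outline of the paper

Section 2 defines weak calibration. Section 3 states the theorem, and Section 3.3 proves it. The only probabilistic tool in that proof is a law of large numbers, which is proved in Appendix A. MSA also extract a stage-by-stage convergence statement from their proof and apply it to games. Section 4 recovers this supplement. Their separate result on convergence to Nash equilibrium (MSA, Theorem 4.2) is not treated here.

**Notation:**

- $|\cdot|$ is the Euclidean norm. Subscripts denote time, and the superscript $i$ denotes a component.
- $\Delta$ is the probability simplex in $\mathbb R^n$. The Euclidean projection onto it is $\Pi_\Delta$, which is 1-Lipschitz.
- For scalar or vector sequences, $u_k\simeq v_k$ means that
$$\lim_{K\to\infty}\frac1{K+1}\sum_{k=0}^K(u_k-v_k)=0 .$$
This relation is transitive and respects sums. It holds whenever $u_k-v_k\to0$.
- The symbols $o(\cdot)$ and $O(\cdot)$ refer to a fixed sample path. No uniformity over paths is needed.

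## 2 Calibrated forecasts

There are $n$ possible outcomes, identified with the vertices of $\Delta$. At stage $k=0,1,2,\dots$ the forecaster, knowing $x_0,\dots,x_{k-1}$, announces $f_k\in\Delta$. The outcome $x_k$ is then revealed. A *test function* is a Lipschitz map $w:\Delta\to\mathbb R^+$.

**Definition 2.1.** A forecasting scheme is **weakly calibrated** over a class of sequences if, for each sequence in the class and each test function $w$,
$$w(f_k)(x_k-f_k)\simeq0\qquad\text{almost surely.}\tag{1}$$

## 3 Calibration of the tracking forecast

We describe the three classes in Section 3.1, state the theorem in Section 3.2, and prove it in Section 3.3.

### 3.1 Classes of outcome sequences

The first two classes are generated by a hidden state $X_k\in\mathbb R^d$:
$$X_{k+1}=X_k+(k+1)^{-\eta}\big(F(X_k,f_k)+M_k\big),\qquad p_k=h(X_k,f_k)\in\Delta .$$
Given the history $\mathcal H_k=\sigma(X_0,\dots,X_k,x_0,\dots,x_{k-1})$, the outcome $x_k$ is drawn from $p_k$. Thus $\mathbb E[x_k\mid\mathcal H_k]=p_k$. The assumptions are:

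- $F$ and $h$ are Lipschitz.
- Each map $h(X,\cdot)$ is continuously differentiable, and the operator norm of $\nabla_fh$ is at most some $\gamma<1$ on $\mathbb R^d\times\Delta$.
- The noise $M_k$ is bounded, and $\sup_k|X_k|<\infty$.

**Bounded rate sequences** are those with $\eta=1$.

**Relatively bounded rate sequences** are those with $0<\eta<1$.

**Binary sequences** are arbitrary sequences with $n=2$. No model is imposed on them.

MSA also require that $\eta>1/2$ and that $M_k$ have conditional mean zero. We need neither condition. Of the assumptions listed above, we use only two consequences. Since $\Delta$ is convex, there is a constant $L$ such that
$$|h(X,f)-h(X',f')|\le L|X-X'|+\gamma|f-f'|\qquad(f,f'\in\Delta).\tag{2}$$
Since $F$ is bounded on bounded sets,
$$|X_{k+1}-X_k|=O\big((k+1)^{-\eta}\big).\tag{3}$$

### 3.2 Tracking forecasts

Fix $0<\rho<1$ and $f_0\in\Delta$. The *tracking forecast*, which MSA credit to D. P. Foster, is
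$$f_{k+1}=f_k+b_k(x_k-f_k),\qquad b_k=(k+1)^{-\rho}.\tag{4}$$
Each update is a convex combination, so $f_k\in\Delta$ for all $k$.

**Theorem 3.1.** *The forecast (4) is weakly calibrated over:*

1. *bounded rate sequences, whenever $0<\rho<1$;*
2. *relatively bounded rate sequences, whenever $0<\rho<\eta<1$;*
3. *binary sequences, whenever $0<\rho<1$. In this case (1) holds for every sequence.*

This is Theorem 3.1 of MSA, without their restriction $\rho>1/2$ in parts 1 and 2.

### 3.3 Proof of Theorem 3.1

#### 3.3.1 A telescoping identity

The following lemma is deterministic and holds for every outcome sequence.

**Lemma 3.1.** *Let $c_k\in[0,1]^n$ satisfy $|c_{k+1}-c_k|=o(b_k)$, and put $z_k=f_k-c_k$. Then for every continuous $g:[-1,1]\to\mathbb R$ and every component $i$,*
$$g(z_k^i)\,(x_k^i-f_k^i)\simeq0 .$$

**Proof:** Drop the superscript $i$. By (4),
$$z_{k+1}-z_k=b_k\big(x_k-f_k+o(1)\big),$$
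which tends to zero. Let $G$ be an antiderivative of $g$. The mean value theorem and the uniform continuity of $g$ give
$$G(z_{k+1})-G(z_k)=\big(g(z_k)+o(1)\big)(z_{k+1}-z_k).$$
Multiply by $(k+1)^\rho=1/b_k$. Since $g$, $G$ and $x_k-f_k$ are bounded, and $(k+1)^\rho-k^\rho\to0$, we obtain
$$g(z_k)(x_k-f_k)=(k+1)^\rho G(z_{k+1})-k^\rho G(z_k)+o(1).\tag{5}$$
The sum over $0\le k\le K$ is $(K+1)^\rho G(z_{K+1})+o(K)$. This is $o(K)$, because $\rho<1$. □

#### 3.3.2 Binary sequences

Apply the lemma with $c_k=0$, $i=1$ and $g(s)=w(|s|,1-|s|)$. This gives the first component of (1). The second component is the negative of the first. □

#### 3.3.3 Bounded rate and relatively bounded rate sequences

We treat both classes at once, assuming $0<\rho<\eta\le1$.

*Step 1: Choice of $c_k$.* By (2), the map $f\mapsto\Pi_\Delta[h(X,f)]$ is a contraction of $\Delta$. Its unique fixed point $\phi(X)$ satisfies
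$$|\phi(X)-\phi(X')|\le L|X-X'|+\gamma|\phi(X)-\phi(X')|,$$
so $\phi$ is Lipschitz. By (3) and $\eta>\rho$, the lemma applies to $c_k=\phi(X_k)$.

Since $p_k=\Pi_\Delta[h(X_k,f_k)]$, inequality (2) also gives $|p_k-c_k|\le\gamma|z_k|$. Substitute $p_k-c_k=z_k-(f_k-p_k)$ and square:
$$|f_k-p_k|^2+(1-\gamma^2)|z_k|^2\le2z_k^{\mathrm T}(f_k-p_k).\tag{6}$$

*Step 2: Averaging.* By the law of large numbers (Proposition A.1), we may exchange $p_k$ and $x_k$ in any average whose weights are uniformly bounded and $\mathcal H_k$-measurable. Both $z_k^i$ and $w(f_k)$ are such weights. Hence, almost surely,
$$|f_k-p_k|^2\ \le\ 2z_k^{\mathrm T}(f_k-p_k)\ \simeq\ 2z_k^{\mathrm T}(f_k-x_k)\ \simeq\ 0 .$$
The last relation is the lemma with $g(s)=-2s$, summed over $i$. Thus $|f_k-p_k|^2\simeq0$, and the Cauchy–Schwarz inequality gives $|f_k-p_k|\simeq0$. As $w$ is bounded,
$$w(f_k)(x_k-f_k)\ \simeq\ w(f_k)(p_k-f_k)\ \simeq\ 0$$
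almost surely. This completes the proof of Theorem 3.1. □

One null set serves for all test functions. Indeed, (1) is preserved under uniform limits of $w$, and the test functions have a countable subset that is dense in the uniform norm.

## 4 Opponent forecasting in repeated games

Theorem 3.1 required only that $f_k$ be close to $p_k$ on average. For their application to games, MSA use convergence at each stage (their Eq. (8) and Theorem 4.1). This also follows from (6), over their full range of exponents. We use the standard device of adding the tail of the noise series to a Lyapunov function (see Kushner & Yin, 1997).

**Theorem 4.1.** *For a bounded rate or relatively bounded rate sequence with $1/2<\rho<\eta\le1$, we have $f_k-p_k\to0$ almost surely.*

**Proof:** Take $z_k$ as in Section 3.3.3. Put $\kappa=1-\gamma^2\in(0,1]$ and $D_k=2b_kz_k^{\mathrm T}(x_k-p_k)$. Squaring $z_{k+1}=z_k+b_k(x_k-f_k)+o(b_k)$ and using (6), we get
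$$|z_{k+1}|^2\le(1-\kappa b_k)|z_k|^2+D_k+o(b_k).$$
Since $\sum b_k^2<\infty$, the partial sums of $\sum D_k$ form a martingale bounded in $L^2$. Such a martingale converges almost surely (Durrett, 1991). Therefore $t_k=\sum_{j\ge k}D_j\to0$, and $s_k=|z_k|^2+t_k$ satisfies
$$s_{k+1}\le(1-\kappa b_k)s_k+o(b_k).$$
For any $\varepsilon>0$ and all large $k$, this gives $s_{k+1}-\varepsilon\le(1-\kappa b_k)(s_k-\varepsilon)$. As $\sum b_k=\infty$, it follows that $\limsup s_k\le\varepsilon$. Hence $z_k\to0$, and $|f_k-p_k|\le(1+\gamma)|z_k|\to0$. □

Now let $p_k$ be an opponent's mixed strategy, and let $\beta$ be a player's smoothed best response. Since $\beta$ is uniformly continuous on $\Delta$, we have $\beta(f_k)-\beta(p_k)\to0$ almost surely. This is the remaining assertion of Theorem 4.1 of MSA.

## 5 Concluding remarks

The proof of Theorem 3.1 discards the term $(1-\gamma^2)|z_k|^2$ in (6), and the theorem remains true for $\gamma=1$. To see this, use the usual approximation of a nonexpansive map by contractions. For $0<\varepsilon<1$, define $\phi$ using $(1-\varepsilon)h$ in place of $h$. Convexity of the squared norm gives
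$$|p_k-c_k|^2\le\big|\varepsilon p_k+(1-\varepsilon)\big(p_k-h(X_k,c_k)\big)\big|^2\le\varepsilon+|z_k|^2 .$$
Thus $|f_k-p_k|^2\le\varepsilon+2z_k^{\mathrm T}(f_k-p_k)$. As in Step 2, the averages of $|f_k-p_k|^2$ have upper limit at most $\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence and conclude as before.

MSA also raise the question of rates. For binary sequences, a rate can be read from (5). Take $c_k=0$, let $g$ be 1-Lipschitz with $|g|\le1$, and choose $G(0)=0$. The error term in (5) then has absolute value at most $b_k/2+(k+1)^\rho-k^\rho$. Consequently,
$$\Big|\sum_{k<T}g(f_k^1)(x_k^1-f_k^1)\Big|\le2T^\rho+\frac{T^{1-\rho}}{2(1-\rho)} ,$$
which equals $3\sqrt T$ at $\rho=1/2$. Other forecasters are known to attain the order $\sqrt T$ uniformly over such $g$ (Qiao & Zheng, 2024; Arunachaleswaran et al., 2025), and Ji and Gu (2026) show that this order is optimal.

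## Appendix

### A. The law of large numbers

We include the classical argument along perfect squares.

**Proposition A.1.** *Let $u_k$ be real and $\mathcal H_k$-measurable, with $|u_k|\le C$ for a constant $C$. Then $u_k(x_k^i-p_k^i)\simeq0$ almost surely, for each $i$.*

**Proof:** Let $S_K=\sum_{k<K}u_k(x_k^i-p_k^i)$. The terms are martingale differences bounded by $C$. They are therefore orthogonal, and $\mathbb E S_K^2\le C^2K$. Hence
$$\mathbb E\sum_{m\ge1}\big(S_{m^2}/m^2\big)^2\le C^2\sum_{m\ge1}m^{-2}<\infty,$$
so $S_{m^2}/m^2\to0$ almost surely. For $m^2\le K<(m+1)^2$ we have $|S_K-S_{m^2}|\le2Cm$. Thus $S_K/K\to0$ almost surely. □
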